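\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\Gg}{\mathcal{G}}
\newcommand{\Hg}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\transp}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\range}{range}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
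\newtheorem{definition}{Definition}

\title{An elementary analysis of the Kelner--Levin\\ streaming sparsification algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof that the resparsification algorithm of
Kelner and Levin maintains a spectral sparsifier throughout the stream with high
probability. The proof applies Jensen's inequality to one potential, which is
concave in the weight of each copy of an edge. It invokes no matrix concentration
theorem, and it saves a logarithmic factor in the space bound of Calandriello,
Lazaric and Valko.
\end{abstract}

\section{Introduction}

The algorithm of Kelner and Levin~\cite{KL} sparsifies a graph in one pass. It
keeps a weighted sample of the edges seen so far, estimates effective resistances
from that sample, and uses the estimates to thin the sample further. The fate of
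each edge thus depends on the coins tossed for all the others. Cohen, Musco and
Pachocki~\cite{CMP} observed that the analysis in~\cite{KL} does not account for
this dependence.

Calandriello, Lazaric and Valko~\cite{CLV} proved that the algorithm is correct
nonetheless. The shortest related arguments we know are those of
Pachocki~\cite{Pac} and of Kyng, Pachocki, Peng and Sachdeva~\cite{KPPS}, who
obtain $\mathcal{O}(n\log(n)/\eps^2)$ edges for close variants of it. All three
proofs have the same plan. They dominate the largest weight of each edge by
independent random variables, apply the matrix Chernoff bound~\cite{Tro12} to
these, deduce that a predictable quadratic variation is probably small, and then
apply the matrix Freedman inequality~\cite{Tro11}. In~\cite{CLV} a second
domination argument bounds the number of edges. More recently, Goranci et
al.~\cite{GKPZZ} extended Freedman's inequality to treat adaptively chosen
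streams, for the online algorithm of~\cite{CMP}, which never discards a sampled
edge.

In this note we prove the main theorem of~\cite{CLV} without any of these steps.
We show instead that the trace exponential behind the usual proof of the matrix
Chernoff bound, viewed as a function of the current weights, is a supermartingale.
Checking this takes two derivatives in one real variable. The bound on the number
of edges then follows from the spectral guarantee by taking a trace.

The ingredients have earlier sources. The potential is Tropp's bound on the moment
generating function of an independent sum~\cite{Tro12}. The idea of carrying it
through a dependent process by concavity is that of Harvey and Olver~\cite{HO},
who did so for pipage rounding. We need only concavity in one coordinate at a time.
This is the rank-one case of a theorem of Lieb~\cite{Lieb}, and we prove it in full
by a classical estimate on the Duhamel two-point function (see~\cite{DLS}).
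Giving unseen edges their original weight, and stopping the process when it goes
wrong, are devices taken from~\cite{Pac,CLV,KPPS}. Our contribution is the
observation that this potential alone handles resparsification.

\section{Background}

\subsection{Notation}

Let $\Gg$ be a connected undirected graph without loops, with $n\ge2$ vertices,
$m$ edges and weights $a_e>0$. For an edge $e$, let $\bb_e\in\mathbb{R}^n$ be the
difference of the indicator vectors of its endpoints, so that the Laplacian is
$\bL_\Gg=\sum_e a_e\bb_e\bb_e^\transp$. Adding two graphs adds their Laplacians.
We write $\preceq$ for the positive semidefinite order, $\|\cdot\|$ for the
operator norm, $\bA^+$ for the pseudoinverse, and $\bA^{-1/2}=(\bA^+)^{1/2}$.
Logarithms are natural.

If $\bA\succeq0$ and $\bb\in\range(\bA)$, then
$\bb^\transp\bA^+\bb=\max_{\by}\,(2\bb^\transp\by-\by^\transp\bA\by)$. Hence
\begin{equation}\label{eq:mono}
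0\preceq\bA\preceq\bB,\quad \bb\in\range(\bA)
\qquad\Longrightarrow\qquad
\bb^\transp\bB^+\bb\le\bb^\transp\bA^+\bb .
\end{equation}

\subsection{Sparsification of a Stream of Edges}

Fix $\eps,\delta\in(0,1)$. The edges arrive in nonempty blocks
$\Gamma_1,\dots,\Gamma_\tau$, fixed in advance and of any sizes. Put
$\Gg_s=\Gamma_1+\dots+\Gamma_s$, with $\Gg_0$ empty. These partial graphs need not
be connected.

\begin{definition}
A reweighted subgraph $\Hg$ of $\Gg_s$ is a $(1\pm\eps)$-sparsifier of $\Gg_s$ if
\[
(1-\eps)\bL_{\Gg_s}\preceq\bL_\Hg\preceq(1+\eps)\bL_{\Gg_s}.
\]
\end{definition}

\begin{definition}
The effective resistance of $e\in\Gg_s$ is
$r_{s,e}=\bb_e^\transp\bL_{\Gg_s}^+\bb_e$. For $\alpha\ge1$, an estimate
$\wt r_{s,e}$ is $\alpha$-accurate if
$r_{s,e}/\alpha\le\wt r_{s,e}\le\alpha r_{s,e}$.
\end{definition}

We use two standard properties of resistances, the first of which follows
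from~\eqref{eq:mono}:
\begin{equation}\label{eq:res}
r_{s,e}\ge r_{t,e}>0\quad(e\in\Gg_s,\ s\le t),
\qquad\quad
\sum_{e\in\Gg_t}a_er_{t,e}=\Tr(\bL_{\Gg_t}^+\bL_{\Gg_t})\le n-1 .
\end{equation}

Algorithm~\ref{alg} is the Kelner--Levin algorithm in the form analyzed
in~\cite{CLV}. We start each new edge at probability $1$, so that one rule covers
old and new edges.

\begin{algorithm}[ht]
\caption{The Kelner--Levin algorithm with budget $N$ and accuracy parameter $\alpha$.}\label{alg}
\begin{algorithmic}[1]
\State $\Hg_0\gets\emptyset$
\For{$s=1,\dots,\tau$}
  \State Compute from $\Hg_{s-1}+\Gamma_s$ an estimate $\wt r_{s,e}>0$ for each of its edges $e$
  \State Give each $e\in\Gamma_s$ exactly $N$ copies, and set $\wt p_{s-1,e}=1$
  \For{each edge $e$ of $\Hg_{s-1}+\Gamma_s$}
    \State $\wt p_{s,e}\gets\min\bigl\{\wt p_{s-1,e},\ a_e\wt r_{s,e}/(\alpha(n-1))\bigr\}$
    \State Keep each remaining copy of $e$ independently with probability $\wt p_{s,e}/\wt p_{s-1,e}$
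  \EndFor
  \State Let $\Hg_s$ consist of the kept copies, each copy of $e$ having weight $a_e/(N\wt p_{s,e})$
\EndFor
\end{algorithmic}
\end{algorithm}

As in~\cite{KL,CLV}, the parameter $\alpha$ records the accuracy of the estimation
routine:
\begin{equation}\label{eq:A}
\text{if $\Hg_{s-1}$ is a $(1\pm\eps)$-sparsifier of $\Gg_{s-1}$, the estimates of
step $s$ are $\alpha$-accurate.}\tag{A}
\end{equation}
Any routine that computes the resistances of its input graph within a factor
$\beta\ge1$ satisfies~\eqref{eq:A} for all $\alpha\ge\beta/(1-\eps)$. Indeed, if
$\Hg_{s-1}$ is a $(1\pm\eps)$-sparsifier of $\Gg_{s-1}$, then $\Hg_{s-1}+\Gamma_s$
is one of $\Gg_s$. By~\eqref{eq:mono} its resistances lie between
$r_{s,e}/(1+\eps)$ and $r_{s,e}/(1-\eps)$, and $1+\eps\le1/(1-\eps)$. Fast routines
are described in~\cite{SS,KL}. They are randomized, and we account for their
failure probability at the end of Section~\ref{sec:proof}.

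\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg} with estimates satisfying~\eqref{eq:A} and an integer budget
\begin{equation}\label{eq:N}
N\ \ge\ \frac{3\alpha^2n}{\eps^2}\log\frac{2n\tau}{\delta}.
\end{equation}
With probability at least $1-\delta$, for every $s\in\{1,\dots,\tau\}$ the graph
$\Hg_s$ is a $(1\pm\eps)$-sparsifier of $\Gg_s$ and has at most $(1+\eps)N$ edges,
counting copies.
\end{theorem}

This contains Theorem~1 of~\cite{CLV}, where the budget is
$N=40\alpha^2n\log^2(3\kappa m/\delta)/\eps^2$, with
$\kappa^2=\max_ea_e/\min_ea_e$, and the number of edges is bounded by $3N$. That
budget satisfies~\eqref{eq:N}: since $n\le2m$, $\tau\le m$ and $\kappa\ge1$,
\[
\log(2n\tau/\delta)\le2\log(3\kappa m/\delta)\le2\log^2(3\kappa m/\delta).
\]
The hypotheses $\alpha\le\sqrt{\kappa n/3}$ and
$\kappa^2=\mathcal{O}(\mathrm{poly}(n))$ made there are not needed.

\section{Proof}\label{sec:proof}

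\textbf{Step 1 (the weights).}
Let $z_{s,e,j}$ equal $0$ if copy $j$ of edge $e$ has been discarded by the end of
step $s$, and $1$ otherwise. Before $e$ arrives we set $z_{s,e,j}=\wt p_{s,e}=1$.
Once all its copies are gone, we leave $\wt p_{s,e}$ unchanged. Then
\begin{equation}\label{eq:LH}
\bL_{\Hg_s}=\frac1N\sum_{e\in\Gg_s}\sum_{j=1}^N
\frac{z_{s,e,j}}{\wt p_{s,e}}\,a_e\bb_e\bb_e^\transp .
\end{equation}

\textbf{Step 2 (the history).}
Let $\F_{s-1}$ be the $\sigma$-field of everything that happens before the coins of
step $s$ are tossed, including the estimates of step $s$, and let $\F_\tau$
describe the whole run. Given $\F_{s-1}$, all the $\wt p_{s,e}$ are fixed, the
variables $z_{s,e,j}$ are independent over $(e,j)$, and
\begin{equation}\label{eq:mean}
\Ex\left[\frac{z_{s,e,j}}{\wt p_{s,e}}\,\middle|\,\F_{s-1}\right]
=\frac{z_{s-1,e,j}}{\wt p_{s-1,e}} .
\end{equation}
Let $E_s$ be the event that all estimates of steps $1,\dots,s$ are
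$\alpha$-accurate. For $s\ge1$ we have $E_s\in\F_{s-1}$ and $E_s\subseteq E_{s-1}$.

\textbf{Step 3 (reduction to two lemmas).}
The remaining sections prove the following for each $t\in\{1,\dots,\tau\}$.

\begin{lemma}\label{lem:spectral}
With $\mu=N/(\alpha^2(n-1))$,
\[
\Prob\bigl(E_t\cap\{\Hg_t\text{ is not a $(1\pm\eps)$-sparsifier of }\Gg_t\}\bigr)
\le2n\exp(-\eps^2\mu/3).
\]
\end{lemma}

\begin{lemma}\label{lem:space}
If $E_t$ holds and $\Hg_t$ is a $(1\pm\eps)$-sparsifier of $\Gg_t$, then $\Hg_t$
has at most $(1+\eps)N$ edges, counting copies.
\end{lemma}

If $t$ is the first step at which $\Hg_t$ is not a $(1\pm\eps)$-sparsifier of
$\Gg_t$, then $E_t$ holds by~\eqref{eq:A}. By Lemma~\ref{lem:spectral}
and~\eqref{eq:N}, such a step exists with probability at most
$2n\tau\exp(-\eps^2\mu/3)\le\delta$. If there is no such step, then every $E_t$
holds by~\eqref{eq:A}, and Lemma~\ref{lem:space} bounds the size of every $\Hg_t$.
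This proves Theorem~\ref{thm:main}.\qed

\medskip
Neither lemma uses~\eqref{eq:A}. So if a randomized routine violates~\eqref{eq:A}
somewhere in the run with probability at most $\eta$, the same argument gives
failure probability at most $\delta+\eta$.

\section{Proof of Lemma~\ref{lem:spectral} (spectral approximation)}

\textbf{Step 1 (rescaling and freezing).}
Fix $t$, and consider only edges $e\in\Gg_t$ and steps $s\le t$. Define the
deterministic numbers
\[
q_e=\frac{a_er_{t,e}}{\alpha^2(n-1)},
\]
which lie in $(0,1]$ by~\eqref{eq:res}. On $E_s$ we have $\wt p_{s,e}\ge q_e$.
Indeed, $\wt p_{s,e}$ equals either $1$ or $a_e\wt r_{k,e}/(\alpha(n-1))$ for some
$k\le s$, and $\wt r_{k,e}\ge r_{k,e}/\alpha\ge r_{t,e}/\alpha$. Define vectors
$\bx_0,\dots,\bx_t$, indexed by the copies $(e,j)$, by
\[
x_{0,e,j}=q_e,\qquad
x_{s,e,j}=
\begin{cases}
q_e\,z_{s,e,j}/\wt p_{s,e}&\text{on }E_s,\\
x_{s-1,e,j}&\text{otherwise.}
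\end{cases}
\]
All their coordinates lie in $[0,1]$. Given $\F_{s-1}$, the vector $\bx_s$ has
independent coordinates and mean $\bx_{s-1}$. On $E_s$ this follows from Step~2 of
Section~\ref{sec:proof}, and off $E_s$ nothing moves.

\textbf{Step 2 (concentration).}
Such a process obeys the same Chernoff bound as a single round of independent
sampling, as we show in Section~\ref{sec:potential}.

\begin{lemma}\label{lem:chernoff}
Let $\bu_1,\dots,\bu_k\in\mathbb{R}^d$ be unit vectors, and write
$\bS(\bx)=\sum_ix_i\bu_i\bu_i^\transp$. Let $\bx_0,\dots,\bx_t\in[0,1]^k$ be adapted
to a filtration $(\F_s)$, with $\bS(\bx_0)=\mu\bI$ for a constant $\mu$. Suppose
that for $1\le s\le t$, given $\F_{s-1}$, the vector $\bx_s$ has independent
coordinates and mean $\bx_{s-1}$. Then
\[
\Prob\bigl(\|\bS(\bx_t)-\mu\bI\|>\eps\mu\bigr)\le2d\exp(-\eps^2\mu/3).
\]
\end{lemma}

We apply this in the space $\range(\bL_{\Gg_t})$, of dimension $d<n$. To each copy
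of $e$ attach the unit vector $\bu_e=\bL_{\Gg_t}^{-1/2}\bb_e/\sqrt{r_{t,e}}$, for
which
\[
q_e\bu_e\bu_e^\transp
=\frac{\mu}{N}\,\bL_{\Gg_t}^{-1/2}\,a_e\bb_e\bb_e^\transp\,\bL_{\Gg_t}^{-1/2}.
\]
Summing over the copies gives $\bS(\bx_0)=\mu\bI$. On $E_t$,
equation~\eqref{eq:LH} gives
$\bS(\bx_t)=\mu\,\bL_{\Gg_t}^{-1/2}\bL_{\Hg_t}\bL_{\Gg_t}^{-1/2}$. Moreover,
$\bL_{\Hg_t}$ vanishes on the kernel of $\bL_{\Gg_t}$, because $\Hg_t$ is a
reweighted subgraph of $\Gg_t$. So on $E_t$ the graph $\Hg_t$ is a
$(1\pm\eps)$-sparsifier of $\Gg_t$ exactly when $\|\bS(\bx_t)-\mu\bI\|\le\eps\mu$,
and Lemma~\ref{lem:spectral} follows.\qed

\section{Proof of Lemma~\ref{lem:chernoff} (the potential)}\label{sec:potential}

Fix $c\in\{\eps,-\eps\}$, and for $\bx\in[0,1]^k$ put
\[
\Phi(\bx)=\Tr\exp\Bigl(\sum_{i=1}^k\log(1+cx_i)\,\bu_i\bu_i^\transp\Bigr).
\]

\textbf{Step 1 (concavity in each coordinate).}
Let $\bA$ be a symmetric matrix and $\bu$ a unit vector. For real $y$, put
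$\bM=\bA+y\bu\bu^\transp$ and $f(y)=\Tr\ee^{\bM}$. Duhamel's formula for the
derivative of a matrix exponential,
$\frac{d}{dy}\ee^{\bM}=\int_0^1\ee^{\theta\bM}\bu\bu^\transp\ee^{(1-\theta)\bM}\,d\theta$,
gives
\[
f'(y)=\bu^\transp\ee^{\bM}\bu>0,
\qquad
f''(y)=\int_0^1\bigl(\bu^\transp\ee^{\theta\bM}\bu\bigr)
\bigl(\bu^\transp\ee^{(1-\theta)\bM}\bu\bigr)\,d\theta .
\]
The squared coordinates of $\bu$ in an orthonormal eigenbasis of $\bM$ sum to one.
Jensen's inequality for the concave function $v\mapsto v^\theta$ therefore gives
$\bu^\transp\ee^{\theta\bM}\bu\le(\bu^\transp\ee^{\bM}\bu)^\theta$ for
$\theta\in[0,1]$. Applying this to both factors shows that $f''\le f'$. Hence, with
$y=\log(1+cx)$,
\[
\frac{d^2}{dx^2}f\bigl(\log(1+cx)\bigr)
=\frac{c^2}{(1+cx)^2}\bigl(f''(y)-f'(y)\bigr)\le0 .
\]
Taking $\bu=\bu_i$ and letting $\bA$ be the sum of the other terms, we see that
$\Phi$ is concave in $x_i$ when the other coordinates are fixed.

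\textbf{Step 2 (supermartingale).}
Given $\F_{s-1}$, the coordinates of $\bx_s$ are independent. We may thus apply
Jensen's inequality to one coordinate after another, replacing each by its
conditional mean. This yields $\Ex[\Phi(\bx_s)\mid\F_{s-1}]\le\Phi(\bx_{s-1})$, and
so $\Ex\,\Phi(\bx_t)\le\Ex\,\Phi(\bx_0)$.

\textbf{Step 3 (Markov's inequality).}
For $x\in[0,1]$, concavity of the logarithm gives
$x\log(1+c)\le\log(1+cx)\le cx$. Since $f'>0$, the function
$\Tr\exp(\sum_iy_i\bu_i\bu_i^\transp)$ is increasing in each $y_i$. Therefore
\[
\Ex\Tr\exp\bigl(\log(1+c)\,\bS(\bx_t)\bigr)
\ \le\ \Ex\,\Phi(\bx_t)\ \le\ \Ex\,\Phi(\bx_0)
\ \le\ \Tr\exp(c\mu\bI)\ =\ d\,\ee^{c\mu}.
\]
The trace on the left exceeds $\exp(\mu(1+c)\log(1+c))$ if $c=\eps$ and
$\bS(\bx_t)$ has an eigenvalue above $(1+\eps)\mu$. The same holds if $c=-\eps$ and
$\bS(\bx_t)$ has an eigenvalue below $(1-\eps)\mu$. By Markov's inequality, each of
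these two events has probability at most
\[
d\exp\bigl(-\mu\,[(1+c)\log(1+c)-c]\bigr)\le d\exp(-\eps^2\mu/3),
\]
where we used $(1+c)\log(1+c)-c\ge c^2/2-c^3/6\ge c^2/3$ for $|c|<1$.\qed

\section{Proof of Lemma~\ref{lem:space} (number of edges)}

An edge $e$ with a copy in $\Hg_t$ had its resistance estimated at step $t$. On
$E_t$ it therefore satisfies
$\wt p_{t,e}\le a_e\wt r_{t,e}/(\alpha(n-1))\le a_er_{t,e}/(n-1)$.
By~\eqref{eq:LH}, the number of copies in $\Hg_t$ is
\[
\sum_{e\in\Gg_t}\sum_{j=1}^Nz_{t,e,j}
\ \le\ \sum_{e\in\Gg_t}\sum_{j=1}^N\frac{z_{t,e,j}}{\wt p_{t,e}}\cdot\frac{a_er_{t,e}}{n-1}
\ =\ \frac{N}{n-1}\Tr\bigl(\bL_{\Gg_t}^+\bL_{\Hg_t}\bigr)
\ \le\ (1+\eps)N .
\]
The last inequality uses $\bL_{\Hg_t}\preceq(1+\eps)\bL_{\Gg_t}$
and~\eqref{eq:res}.\qed

\end{document}
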